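\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{problem}{Problem}
\newcommand{\Prob}[1]{\mathbf{Pr}\left\{#1\right\}}
\newcommand{\Exp}[1]{\mathbf{E}\left\{#1\right\}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{The Optimal Bandwidth Factor of Bounded--Degree Analytical Guarantees for Reservation Based Tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much bandwidth is lost, in the worst case, when a resource reservation is dimensioned by a closed form bound. The setting is the stochastic model of Palopoli et al.: a periodic task with i.i.d.\ computation times, a deadline equal to its period, and $N$ server periods per task period. Their bound is a ratio of two linear functions of the computation time distribution. With the best admissible granularity, it overestimates the necessary bandwidth by a worst--case factor of exactly $\max\{2,N\}$. We give a bound of the same form with factor $3/2$ and, for every $k\ge1$, a rational bound of degree $k$ with factor $(k+2)/(k+1)$. Our main result is a matching lower bound: no finite combination of formulas of degree $k$ has a smaller factor uniformly over the target miss probability $\eps$. This sharp lower bound is approached as $\eps\to0$. For moderate targets, we show that a single linear inequality has factor at least $(3-\eps)/2$, and that a single rational formula of degree $k$ has factor $1+\Omega(1/k)$ even if it only serves targets between $1\%$ and $10\%$.
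\end{abstract}

\section{Introduction}
A soft real--time task can tolerate a given probability of deadline miss. When it runs in a resource reservation~\cite{cbs}, the designer has to choose a budget that keeps this probability below a target. The exact answer comes from an infinite Markov chain, which must be solved again for every candidate budget.

Palopoli, Fontanelli, Abeni and Villalba Fr\'ias~\cite{source} proposed to replace this computation by a formula. They round the computation times to a granularity $\Delta$, and allow the backlog to decrease by only one level per period. The resulting chain has a closed form solution, which is a conservative bound for the original one. They motivate it by analogy with the utilisation bound of Liu and Layland~\cite{liu}, and report good experimental accuracy when $\Delta$ is half of the budget.

The utilisation bound comes with a known price: it never asks for more than $1/\ln2$ times the necessary processor capacity. In this paper we ask for the corresponding price of a probabilistic guarantee. We call it the \emph{bandwidth factor}. It is the factor by which a budget that really meets the target may have to be multiplied before the formula certifies it.

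We work in the model of~\cite{source}, with i.i.d.\ computation times, a deadline equal to the period, and $N$ server periods in each task period. We first show that the bound of~\cite{source} has factor exactly $2N$ when $\Delta$ is half of the budget, and $\max\{2,N\}$ with the best admissible $\Delta$.

We then consider all bounds obtained by combining finitely many formulas of degree at most $k$ in the probabilities of the computation times. The bound of~\cite{source} has degree one. The smallest factor that such a bound can guarantee for all targets is exactly
\[
\frac{k+2}{k+1}.
\]
Hence the factor of~\cite{source} can be reduced to $3/2$ without changing the form of the bound, and no further. The lower bound uses tasks with only three computation times and small targets. We complement it with two lower bounds, for narrower classes of formulas, that apply to targets such as $1\%$.

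Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:problem} states the problem. Section~\ref{sec:model} collects the properties of the model and evaluates the bound of~\cite{source}. Section~\ref{sec:main} contains the main result, and Section~\ref{sec:moderate} treats moderate targets. Sections~\ref{sec:discussion} and~\ref{sec:conclusions} discuss the scope of the results and what remains open.

\section{Related Work}\label{sec:related}
The queueing model of a reservation is due to Abeni and Buttazzo~\cite{abeni01}. A first closed form bound appeared in~\cite{ecrts12}. It was generalised to an adjustable granularity in~\cite{source}, which is the work closest to ours. An efficient numeric bound was given in~\cite{gamma}. Later research has mostly widened the model, to Markovian computation times~\cite{frias,friebe} or to general supply functions and dismissed jobs~\cite{chen24}. We are not aware of an earlier worst--case bandwidth guarantee for these closed forms, or of a lower bound for a whole class of them.

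Our measure is a form of resource augmentation~\cite{kp}. Exact speedup factors are known for several hard real--time policies and tests~\cite{davis,vdb}. Albers and Slomka~\cite{albers} approximate a demand bound function by $k$ exact steps followed by a straight line, at a cost of order $1/k$ in speed. Our construction follows the same pattern on the busy cycle of a queue.

The relation between the probability of an empty queue and its mean idle time is classical, and Marshall~\cite{marshall} used bounds on the idle time to obtain queueing inequalities. Our upper bound also rests on this relation. Its new ingredient is a rounding that makes one expression an upper estimate for one budget and a lower estimate for another.

The lower bounds adapt two classical ideas. The first is that an algebraic curve of degree $k$ cannot meet a line with multiplicity $k+1$ unless it contains the line. We use a quantitative version, proved by comparing monomials as in the Newton polygon method. The second is the comparison of a polynomial with its reflection, as in Newman's work on rational approximation~\cite{newman}.

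\section{Problem Description}\label{sec:problem}
\subsection{Task Model}
A task releases a job every $T$ time units, with relative deadline $T$. Its computation times $c_1,c_2,\ldots$ are i.i.d.\ copies of a variable $c$ that takes finitely many nonnegative values. We write $U$ for its probability mass function and $F_U$ for its distribution function. Times are real numbers, so no particular clock resolution is imposed.

The task has a reservation with budget $Q^s$ and period $T^s=T/N$, where $N$ is a positive integer. We call $A=NQ^s$ the \emph{supply}; the bandwidth is $A/T$. Following~\cite{abeni01,source}, the pending work at the release of job $n$ is
\begin{equation}\label{eq:lindley}
v_1=c_1,\qquad v_{n+1}=(v_n-A)^++c_{n+1},
\end{equation}
where $x^\pm=\max\{\pm x,0\}$. Job $n$ is counted as meeting its deadline when $v_n\le A$. We set
\[
\pi(U,A)=\lim_{n\to\infty}\Prob{v_n\le A},\qquad m(U,A)=1-\pi(U,A).
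\]
Throughout the paper, ``exact'' refers to this model, in which the task receives no more than its reserved share.

\subsection{Tests and bounds}
Fix a supply $A$ and a target $\eps\in(0,1)$. A \emph{test} accepts or rejects each distribution $U$.

\begin{definition}
A test is \emph{safe} if $m(U,A)\le\eps$ for every $U$ that it accepts. For $\rho\ge1$, it is \emph{$\rho$--complete} if it accepts every $U$ with $m(U,A/\rho)\le\eps$. The \emph{bandwidth factor} of a safe test is the infimum of the $\rho$ for which it is $\rho$--complete.
\end{definition}

Since $m$ is nonincreasing in the supply, a $\rho$--complete test is also $\rho'$--complete for $\rho'>\rho$.

A \emph{bound} is a function $\Phi(U,A)\le\pi(U,A)$. For each $A$ and $\eps$ it gives the safe test $\Phi(U,A)\ge1-\eps$. The bandwidth factor of the bound is the supremum of the factors of these tests.

\begin{definition}\label{def:degree}
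Let $V$ be a finite set of computation times. A test has \emph{degree $k$ and size $M$ on $V$} if its verdict on the distributions supported in $V$ is determined by the signs ($-$, $0$ or $+$) of $M$ real polynomials of total degree at most $k$ in the probabilities $U(c)$, $c\in V$. A bound has \emph{degree $k$} if, for every $A$ and $V$, its tests have degree $k$ on $V$ and a size bounded independently of $\eps$.
\end{definition}

The coefficients may depend in any way on $A$, $V$ and $\eps$. Every expectation $\Exp{f(c)}$ is linear in $U$, however complicated $f$ is. Thus the definition includes any ratio of polynomials of degree $k$ in moments, tail probabilities or rounded versions of them. It also includes maxima, minima and case distinctions involving finitely many such formulas, if the cases are separated by polynomials of degree at most $k$.

\subsection{Problem Statement}
\begin{problem}
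For each $k\ge1$, find the smallest bandwidth factor of a bound of degree $k$.
\end{problem}

The reciprocal of the factor plays the role of a utilisation bound. If a set of tasks can meet its targets with total bandwidth at most $1/\rho$, then $\rho$--complete tests certify an allocation that fits on one processor.

\section{Stochastic Model}\label{sec:model}
\subsection{Background on random walks}
Let
\[
S_n^A=\sum_{i=1}^n(c_i-A),\qquad \tau_A=\min\{n\ge1:S^A_n\le0\}.
\]
Job $\tau_A$ is the first to meet its deadline, and~\eqref{eq:lindley} starts afresh after it. We call the first $\tau_A$ jobs a \emph{cycle}. We use the following standard facts~\cite{asmussen}. First,
\begin{equation}\label{eq:facts}
\pi(U,A)=\frac1{\Exp{\tau_A}},\qquad m(U,A)=\Prob{S_n^A>0\text{ for some }n},
\end{equation}
with $1/\infty=0$. Second, a random walk with bounded steps and nonzero drift passes any level in the direction of its drift in finite mean time. Third, Wald's identity: at a stopping time $\sigma$ of finite mean, the mean displacement of the walk is $\Exp\sigma$ times the mean step.

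\begin{lemma}\label{lem:basic}
Let $X=c-A$.
\begin{enumerate}
\item[(a)] If $\pi(U,A)>0$, then $\Exp c\le A$ and $m(U,A)\ge\Exp{\lceil X^+/A\rceil}$.
\item[(b)] If $\Exp{X^-}>0$, then $m(U,A)\ge\min\{1,\Exp{X^+}/\Exp{X^-}\}$. Equality holds if $X$ takes values in $\{-y,0,y,2y,\ldots\}$ for some $y>0$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
If $\pi=0$, then $\Exp X\ge0$ and both sides of (b) equal $1$. Assume $\pi>0$ and write $\tau=\tau_A$. Wald's identity gives
\[
\pi\,\Exp{-S^A_\tau}=\Exp{X^-}-\Exp{X^+}.
\]
We have $-S^A_\tau\ge(c_1-A)^-$. In the lattice case this is an equality, because a walk that starts upwards ends its cycle exactly at $0$. This proves (b) and $\Exp c\le A$.

The sum $\sum_{i\le\tau}\lceil(c_i-A)^+/A\rceil$ is either zero or an integer strictly smaller than $\sum_{i\le\tau}c_i/A\le\tau$. So it is at most $\tau-1$. Wald's identity now gives $\Exp{\lceil X^+/A\rceil}\le1-1/\Exp\tau=m$.
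\end{IEEEproof}

We denote by $\langle a,b;r\rangle$ the distribution with mass $1/(1+r)$ at $a$ and mass $r/(1+r)$ at $b$.

\subsection{The factor of the existing bound}
In our notation, the closed form of~\cite[Section V-C]{source} with granularity $\Delta$ is
\begin{equation}\label{eq:psi}
\Psi_\Delta(U,A)=\left(1-\frac{\Exp{\lceil(c-A)^+/\Delta\rceil}}{\Prob{c\le A-\Delta}}\right)^{+}.
\end{equation}
We take it to be $0$ when the denominator vanishes. The admissible granularities in~\cite{source} are $\Delta=Q^s/j$, with $j$ a positive integer. The formula is in fact a bound for every $\Delta>0$: increase $X=c-A$ to $\Delta\max\{\lceil X/\Delta\rceil,-1\}$ and apply Lemma~\ref{lem:basic}(b).

\begin{theorem}\label{th:old}
For every $\eps\in(0,1)$, the bandwidth factor of the test $\Psi_\Delta\ge1-\eps$ is exactly:
\begin{enumerate}
\item[I)] $h$, if $\Delta=A/h$ for an integer $h\ge2$ (so $2N$, if $\Delta=Q^s/2$);
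\item[II)] $\max\{2,N\}$, if $U$ is accepted whenever some admissible $\Delta$ accepts it;
\item[III)] $2$, if $U$ is accepted whenever some real $\Delta>0$ accepts it.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Let $\Delta=A/h$ with $h\ge2$, and suppose that $m(U,\Delta)\le\eps$. Put $p=\Prob{c>\Delta}$ and $r=\Exp{\lceil(c-\Delta)^+/\Delta\rceil}$. By Lemma~\ref{lem:basic}(a), $p\le r\le\eps$. Since $A\ge2\Delta$, the fraction in~\eqref{eq:psi} is at most $(r-p)/(1-p)\le r$. So the test is $h$--complete, which gives all three upper bounds.

For the lower bounds, given $\rho$, we choose the time unit so that $A=\rho$.

In cases I and II, let $1\le\rho<h$, where $h=\max\{2,N\}$ in case II. Choose $y\in(\rho/h,1)$ and a large integer $L$. Let $U=\langle1-y,1+Ly;\eps/L\rangle$, so that $m(U,1)=\eps$ by Lemma~\ref{lem:basic}(b). For every $\Delta\le\rho/h$, the fraction in~\eqref{eq:psi} is at least
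\[
\frac{\eps}{L}\cdot\frac{1+Ly-\rho}{\rho/h},
\]
which exceeds $\eps$ for large $L$. The only other admissible value is $\Delta=A$ when $N=1$, and there the denominator vanishes. Hence $U$ is rejected.

In case III, let $1\le\rho<x<2$ and $U=\langle0,x;r\rangle$ with $r<1$. Put $p=r/(1+r)$. We have $\Psi_\Delta\le1-r$ for every $\Delta$. Replacing $x$ by $2$ turns $S^1$ into a larger walk with steps $\pm1$, which becomes positive with probability $r$. Choose $j$ with $(j+1)(x-1)\le j$. Suppose that the larger walk makes $j$ steps down, then $j+1$ steps up, and never exceeds that level afterwards. On this event it becomes positive, but $S^1$ does not. Therefore
\[
m(U,1)\le r-(1-p)^jp^{j+1}(1-r).
\]
For $r$ slightly above $\eps$, the right side is below $\eps$ and $U$ is rejected.
\end{IEEEproof}

\section{The Optimal Analytical Bound}\label{sec:main}
Theorem~\ref{th:upper} below gives a bound of each degree, and Theorem~\ref{th:lower} shows that its factor cannot be improved. The proofs follow in separate subsections.

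\subsection{Main results}
Fix $k\ge1$ and let
\[
\Delta=\frac{A}{k+2},\qquad g(c)=k+2-\max\{1,\lceil c/\Delta\rceil\},\qquad d=\Exp{g(c)}.
\]
The integer $g(c)$ is the slack of a job in units of $\Delta$, rounded down and capped at $k+1$. Define $\Phi_k(U,A)=0$ if $d\le0$, and otherwise
\begin{equation}\label{eq:phi}
\Phi_k(U,A)=\frac{d}{d\,\Exp{\min\{\tau_A,k\}}+\Exp{\left(\lceil S_k^A/\Delta\rceil+k\right)\mathbf 1_{\{\tau_A>k\}}}}.
\end{equation}
The first expectation in the denominator involves only $c_1,\ldots,c_{k-1}$, and the second only $c_1,\ldots,c_k$. So the denominator is a polynomial of degree at most $k$ in $U$. It can be evaluated with $k-1$ convolutions.

\begin{theorem}\label{th:upper}
For every $k\ge1$, $U$ and $A$,
\[
\pi\Bigl(U,\tfrac{k+1}{k+2}A\Bigr)\le\Phi_k(U,A)\le\pi(U,A).
\]
\end{theorem}

\begin{remark}\label{rem:linear}
For $k=1$, and when the numerator is positive, Equation~\eqref{eq:phi} reads
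\begin{equation}\label{eq:phi1}
\Phi_1(U,A)=\frac{2-\sum_{j\ge1}\bigl(1-F_U(jA/3)\bigr)}{1+F_U(A/3)+F_U(2A/3)-F_U(A)}.
\end{equation}
Like~\eqref{eq:psi}, it takes one pass over the distribution. The denominator is nonnegative, and it vanishes only if $2A/3<c\le A$ almost surely, in which case $m=0$. Hence the single linear inequality ``numerator $\ge(1-\eps)\cdot$ denominator'' is a safe and $3/2$--complete test.
\end{remark}

\begin{theorem}\label{th:lower}
Let $k\ge1$ and $\rho=1+\eta$ with $0\le\eta<1/(k+1)$. Choose a positive integer $J$ such that
\begin{equation}\label{eq:J}
k/J+(k+1)\eta<1,
\end{equation}
and put $K=\binom{k+2}{2}$ and $R=k(J+1)+1$. Choose the time unit so that $A=\rho$, and let $V=\{0,\,1-1/J,\,2\}$. If a test with target $\eps<1/2$ is safe and $\rho$--complete, and has degree $k$ and size $M$ on $V$, then
\begin{equation}\label{eq:M}
M\ge\frac1K\log_R\frac{\ln\bigl((1-\eps)/\eps\bigr)}{3(J+2)\ln K}.
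\end{equation}
\end{theorem}

The set $V$ does not depend on $\eps$, and the right side of~\eqref{eq:M} tends to infinity as $\eps\to0$. So the tests of a bound of degree $k$ cannot all be $\rho$--complete. Together with Theorem~\ref{th:upper}, this solves Problem~1.

\begin{corollary}\label{cor:main}
For every $k\ge1$, the smallest bandwidth factor of a bound of degree $k$, taken over all targets $\eps\in(0,1)$, is $(k+2)/(k+1)$. It is attained by $\Phi_k$.
\end{corollary}

\begin{remark}
The lower bound does not depend on jobs of length zero or on continuous time. Adding a small constant to the three computation times and to both supplies leaves the walks unchanged, and changes $\rho$ arbitrarily little. Rational values can then be scaled to integers. In integer time there are only finitely many smaller budgets and granularities, so a procedure that tries a bound of degree $k$ on all of them is still covered.
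\end{remark}

\subsection{Proof of Theorem~\ref{th:upper}}
Choose the time unit so that $\Delta=1$. Then $A=k+2$, and the smaller supply is $A_0=k+1$. For every $c\ge0$,
\begin{equation}\label{eq:g}
A_0-c\le g(c)\le\min\{A-c,\;k+1\},
\end{equation}
and the first inequality is strict if $c>0$. Let $G_n=g(c_{k+1})+\dots+g(c_{k+n})$. When $d>0$, we have
\begin{equation}\label{eq:inv}
\frac1{\Phi_k}=\Exp{\min\{\tau_A,k\}}+\Exp{\frac{\lceil S^A_k\rceil+k}{d}\,\mathbf 1_{\{\tau_A>k\}}}.
\end{equation}
We show that this lies between the mean cycle lengths for the two supplies.

\emph{The supply $A$.} We may assume $d>0$. Condition on values of $c_1,\ldots,c_k$ for which $\tau_A>k$, and put $w=S_k^A>0$. Let $\sigma$ be the first $n$ with $G_n\ge\lceil w\rceil$. By~\eqref{eq:g}, $S^A_{k+\sigma}\le w-G_\sigma\le0$, so $\tau_A-k\le\sigma$. The walk $G$ has integer steps that are at most $k+1$, so $G_\sigma\le\lceil w\rceil+k$. By Wald's identity, the conditional mean of $\tau_A-k$ is at most $(\lceil w\rceil+k)/d$. Equation~\eqref{eq:inv} gives $\Exp{\tau_A}\le1/\Phi_k$.

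\emph{The supply $A_0$.} We may assume $\pi(U,A_0)>0$. Then $\Exp{\tau_{A_0}}$ is finite and $\Exp c\le A_0$. It follows that $d>0$: either $c=0$ almost surely and $d=k+1$, or the first inequality in~\eqref{eq:g} is strict with positive probability.

On every path, $\tau_{A_0}\ge\tau_A$. Condition as before, and let $\sigma_0=\tau_{A_0}-k\ge1$. Since $S^{A_0}_k=w+k$,
\[
G_{\sigma_0}\ge\sum_{i=k+1}^{k+\sigma_0}(A_0-c_i)\ge w+k .
\]
The left side is an integer, so it is at least $\lceil w\rceil+k$. By Wald's identity, the conditional mean of $\sigma_0$ is at least $(\lceil w\rceil+k)/d$. On the event $\tau_A\le k$ we use $\tau_{A_0}\ge\tau_A$. Equation~\eqref{eq:inv} gives $\Exp{\tau_{A_0}}\ge1/\Phi_k$, and the theorem follows from~\eqref{eq:facts}.\hfill$\Box$

\subsection{Proof of Theorem~\ref{th:lower}}
We consider a two--parameter family of distributions. In this plane, the boundary of the test is forced to cross a thin region that approaches a straight line to order $k+1$, but does not contain it. A polynomial of degree $k$ can follow this region over only a bounded number of scales.

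Call a job \emph{short}, \emph{medium} or \emph{long} if its computation time is $0$, $1-1/J$ or $2$, respectively. Note that $J>k$ by~\eqref{eq:J}. Put $\omega=\eps/(1-\eps)$. By~\eqref{eq:facts}, for any supply,
\begin{equation}\label{eq:odds}
m\le\eps\quad\Longleftrightarrow\quad\Exp\tau-1\le\omega.
\end{equation}
For $0\le y\le u$, let $U_{u,y}$ give probability $u$ to a medium job, probability
\[
p=\omega(1-u+y)
\]
to a long job, and the rest to a short job. All three probabilities are affine in $(u,y)$.

\begin{lemma}\label{lem:corridor}
Let $0<u\le1/8$ and $\omega\le u^{J+2}$. Then $m(U_{u,y},\rho)>\eps$ for $y=u^{k+1}$, and $m(U_{u,y},1)\le\eps$ for $y=u^{J+1}$.
\end{lemma}
\begin{IEEEproof}
With supply $\rho$, a long job followed by $j\le k$ medium jobs leaves the backlog $1-j/J-(j+1)\eta$. This is positive by~\eqref{eq:J}. Hence, for $y=u^{k+1}$,
\[
\Exp{\tau_\rho}-1=\sum_{n\ge1}\Prob{\tau_\rho>n}\ge p\sum_{j=0}^ku^j
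=\omega\Bigl(1-u^{k+1}+u^{k+1}\sum_{j=0}^ku^j\Bigr)>\omega .
\]

With supply $1$, the cycle has length one unless its first job is long, in which case the backlog is $1$. Observe the following jobs until one is not medium, or until $J$ medium jobs have occurred. The mean number of jobs observed is
\[
H=\sum_{j=0}^{J-1}u^j=\frac{1-u^J}{1-u}.
\]
The last of them ends the cycle unless it is long, which has probability $pH$. In that case the backlog is at most $2$, and the walk has a net descent of at most $3$ in the rest of the cycle. Since $1-\Exp c\ge1-u-2p\ge1/2$, Wald's identity bounds the mean remaining length by $6$. So $\Exp{\tau_1}-1\le pH(1+6p)$.

Now let $y=u^{J+1}$. Both $y/(1-u)$ and $6p\le6u^{J+2}$ are at most $u^J/7$. Therefore
\[
\Exp{\tau_1}-1\le\omega\Bigl(1+\frac y{1-u}\Bigr)(1-u^J)(1+6p)
\le\omega\Bigl(1+\frac{u^J}7\Bigr)^2(1-u^J)\le\omega .
\]
Both claims follow from~\eqref{eq:odds}.
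\end{IEEEproof}

Define a sequence of scales, and a segment of the $(u,y)$ plane at each scale:
\[
u_1=K^{-3},\qquad u_{l+1}=u_l^R,\qquad I_l=\{u_l\}\times[u_l^{J+1},\,u_l^{k+1}].
\]

\begin{lemma}\label{lem:scales}
A nonzero polynomial in $(u,y)$ of total degree at most $k$ has a zero on at most $K$ of the segments $I_l$.
\end{lemma}
\begin{IEEEproof}
There are $K$ monomials $y^iu^j$ with $i+j\le k$. Order them lexicographically by $(i,j)$. If $\alpha\succ\beta$ are two of them, then everywhere on $I_l$
\begin{equation}\label{eq:mono}
u_l^{R-1}\le\alpha/\beta\le u_l .
\end{equation}
The left inequality holds because $\alpha\ge u_l^{k(J+1)}$ and $\beta\le1$. The right one is clear if $\alpha$ and $\beta$ contain the same power of $y$. Otherwise, $\alpha/\beta\le y\,u_l^{-k}\le u_l$.

If $l<l'$, then $u_{l'}\le u_l^R\le K^{-3}u_l^{R-1}$. By~\eqref{eq:mono}, the ratio $\alpha/\beta$ therefore falls by a factor of at least $K^3$ from any point of $I_l$ to any point of $I_{l'}$.

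Choose one zero on each segment that has one. Call a term of the polynomial \emph{large} at this zero if its absolute value is at least $1/K$ times that of the largest term. The terms sum to zero, so at least two of them are large. Let $\alpha_l\succ\beta_l$ be the monomials of two large terms at the zero on $I_l$.

Take two such segments with $l<l'$, and suppose that $\alpha_{l'}\succ\beta_l$. Consider the absolute ratio of the term in $\alpha_{l'}$ to the term in $\beta_l$. It is at most $K$ at the zero on $I_l$, and at least $1/K$ at the zero on $I_{l'}$. But it must fall by a factor of at least $K^3$, a contradiction. Thus $\beta_{l'}\prec\alpha_{l'}\preceq\beta_l$. The monomials $\beta_l$ are distinct, so there are at most $K$ of them.
\end{IEEEproof}

We can now conclude. All the scales satisfy $u_l\le1/27$. The other condition of Lemma~\ref{lem:corridor}, $\omega\le u_l^{J+2}$, is equivalent to
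\[
R^{l-1}\le\Lambda,\qquad\text{where }\Lambda=\frac{\ln(1/\omega)}{3(J+2)\ln K}.
\]
It holds for at least $\log_R\Lambda$ indices $l$. For each of them, the test accepts the lower end of $I_l$, by completeness, and rejects the upper end, by safety. So one of its $M$ polynomials has different signs at the two ends. As a polynomial in $(u,y)$, it is nonzero, has degree at most $k$, and has a zero on $I_l$. Lemma~\ref{lem:scales} gives $MK\ge\log_R\Lambda$, which is~\eqref{eq:M}.\hfill$\Box$

\section{Lower Bounds for Moderate Targets}\label{sec:moderate}
The right side of~\eqref{eq:M} grows very slowly, so Theorem~\ref{th:lower} is informative only for extremely small targets. For tests made of a single formula, a comparable loss occurs at the targets used in soft real--time systems.

\subsection{A single linear inequality}
The next result also covers tests that are only required to accept tasks meeting a stricter target $\eps'$.

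\begin{theorem}\label{th:linear}
Let $0<\eps'\le\eps<1$ and $\rho\ge1$. Consider a safe test for the target $\eps$ that consists of one linear inequality in $U$, strict or not. If it accepts every $U$ with $m(U,A/\rho)\le\eps'$, then
\[
\rho\ge1+\frac{1-\eps}2\left(\frac{\eps'}\eps\right)^2 .
\]
In particular, its bandwidth factor is at least $(3-\eps)/2$.
\end{theorem}
\begin{IEEEproof}
Let $A=\rho=1+\eta$, and suppose that the inequality fails. Choose $y>\eta$ with $y+\eta<(1-\eps)(\eps'/\eps)^2$. For a large integer $L$, we can then find $r_1$ and $r_2$ with
\[
r_1>\frac\eps{1-\eps},\qquad r_2>\frac{\eps(y+\eta)}{L-\eta},\qquad r_1r_2=\frac{(\eps')^2}L .
\]
By Lemma~\ref{lem:basic}(b), the distributions $\langle1-y,1+y;\eps'\rangle$ and $\langle0,1+L;\eps'/L\rangle$ have miss probability $\eps'$ with supply $1$. Both are accepted.

The distributions $\langle0,1+y;r_1\rangle$ and $\langle1-y,1+L;r_2\rangle$ have miss probability above $\eps$ with supply $\rho$. For the first, this follows from $m\ge\Prob{c>\rho}$, and for the second from Lemma~\ref{lem:basic}(b). Both are rejected.

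Writing $\delta_x$ for the unit mass at $x$, we have
\[
r_1\bigl(\delta_{1-y}+\eps'\delta_{1+y}\bigr)+\eps'\Bigl(\delta_0+\frac{\eps'}L\delta_{1+L}\Bigr)
=\eps'\bigl(\delta_0+r_1\delta_{1+y}\bigr)+r_1\bigl(\delta_{1-y}+r_2\delta_{1+L}\bigr).
\]
After normalisation, a mixture of the accepted distributions equals a mixture of the rejected ones. This is impossible, because the accepted set and the rejected set of a linear inequality are both convex.
\end{IEEEproof}

For a target of $1\%$, the best factor of a linear inequality therefore lies between $1.495$ and the value $1.5$ of Remark~\ref{rem:linear}.

\subsection{A single rational formula}
\begin{theorem}\label{th:window}
Fix $A$. Suppose that, on each finite support, a bound $\Phi$ agrees wherever it is positive with one ratio of polynomials of degree at most $k$ in $U$, whose denominator is nonzero there. If its tests are $\rho$--complete for all $\eps\in[0.01,0.1]$, then $\rho\ge1+1/(18k+9)$.
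\end{theorem}
\begin{IEEEproof}
Completeness is preserved when $\rho$ increases, so it is enough to treat $\rho>1$. Let $A=\rho=1+\eta$. For $z\in I=[0.01,0.1]$, put $\xi=z+z^2$ and $U_z=\langle0,3/2;\xi\rangle$. The walk $Z_n=2S_n^1$ makes a step $+1$ with probability $p=\xi/(1+\xi)<0.1$, and a step $-2$ otherwise.

Let $\theta$ be the first time that $Z$ reaches $1$. The probability $q=\Prob{\theta<\infty}$ is less than $1$ and satisfies $q=p+(1-p)q^3$. Dividing by $1-q$ gives $q+q^2=\xi$. Hence $m(U_z,1)=q=z$.

Since $3p+(1-p)/9\le2/5$, the process $3^{Z_n}(5/2)^n$ is a nonnegative supermartingale. Optional stopping gives $\Prob{t\le\theta<\infty}\le(2/5)^t$. If $\theta<1/(2\eta)$, then $S^\rho_\theta=1/2-\eta\theta>0$. Therefore
\[
m(U_z,\rho)\ge z-\gamma,\qquad\text{where }\gamma=(2/5)^{1/(2\eta)}.
\]

By completeness at the target $z$, we have $\Phi(U_z,\rho)\ge1-z>0$. So we can write $1-\Phi(U_z,\rho)=P_1(\xi)/P_2(\xi)$, with polynomials of degree at most $k$ and $P_2(\xi)\ne0$. By safety, this ratio lies in $[(z-\gamma)^+,z]$. Consider
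\[
f(z)=zP_2(z+z^2)-P_1(z+z^2),
\]
which has degree at most $n=2k+1$. The substitution $z\mapsto-1-z$ preserves $\xi$. For $z\in I$, it follows that
\[
|f(z)|\le\gamma|P_2(\xi)|,\qquad
|f(-1-z)|=|P_2(\xi)|\Bigl(1+z+\frac{P_1(\xi)}{P_2(\xi)}\Bigr)\ge|P_2(\xi)|>0 .
\]

We use Chebyshev's growth estimate~\cite{rivlin}: a real polynomial of degree at most $n$ with absolute value at most $1$ on $[-1,1]$ has absolute value at most $(2|t|)^n$ at any real $t$ with $|t|\ge1$. The affine map from $I$ onto $[-1,1]$ sends each point $-1-z$ to a point with $1<|t|<26$. Thus
\[
0<\max_I|f|\le\gamma\,52^{\,n}\max_I|f| .
\]
This gives $\eta\ge\ln(5/2)/(2n\ln52)>1/(9n)$.
\end{IEEEproof}

Since $\Phi_k$ is a formula of this kind, the order $1/k$ of its excess bandwidth is optimal on this range of targets too.

\section{Discussion}\label{sec:discussion}
The following example can be checked by hand.

\begin{example}
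Let $c=1$\,ms with probability $0.99$, and $c=100$\,ms otherwise. Let $N=2$ and $Q^s=5$\,ms. Lemma~\ref{lem:basic}(b) gives the exact value $\pi\approx0.899$. The bound~\eqref{eq:psi} gives $0.636$ with $\Delta=Q^s/2$, and $0.818$ with the best admissible choice $\Delta=Q^s$. The new bounds are $\Phi_1\approx0.859$ and $\Phi_2\approx0.873$.
\end{example}

A bandwidth factor describes the worst case, and Theorem~\ref{th:old} is consistent with the good accuracy observed in~\cite{source} on particular distributions. Nor does $\Phi_1$ dominate~\eqref{eq:psi}. If $c=3A/2$ with a small probability $p$, and $c=A/2$ otherwise, then $\Psi_{A/2}=1-p/(1-p)$ is exact, while $\Phi_1=1-3p$. A design tool can use the larger of the two values. This is again a bound of degree one, with the optimal factor $3/2$.

The lower bounds assume a fixed degree. They do not restrict the exact eigenvalue formula of~\cite{source}, or methods that optimise a continuous parameter, when the degree of the resulting test grows with the range of the computation times.

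\section{Conclusions and Future Work}\label{sec:conclusions}
We have studied periodic tasks with i.i.d.\ computation times and deadlines equal to their periods. Over all targets, the best bandwidth factor of an analytical bound of degree $k$ is $(k+2)/(k+1)$. For degree one, the explicit formula~\eqref{eq:phi1} lowers the factor of~\cite{source} from $\max\{2,N\}$ to the optimal value $3/2$. It certifies every task set that can meet its targets with two thirds of the processor.

\noindent{\bf Future work.} We have not determined the optimal factor at a fixed target. For one linear inequality, the remaining gap is $\eps/2$. Deadlines longer than the period and correlated computation times are also open, as is an experimental evaluation of $\Phi_k$ on measured workloads.

\end{document}
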